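# Regularization, Dirichlet Priors, and Distributional Robustness Have Three Different Sample Complexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization, Bayesian learning with Dirichlet-process priors, and distributionally robust optimization (DRO) are often treated as three views of one method. Wang and Wang explain all three through a single robustness measure. This paper determines how far that unification can be made quantitative. For convex Lipschitz costs with a $d$-dimensional decision, we let each framework be tuned optimally to the cost function. The worst-case numbers of samples needed for excess risk $\varepsilon$ are then of order $1/\varepsilon^2$, $d/\varepsilon+1/\varepsilon^2$, and $d/\varepsilon^2$, respectively. The Bayesian lower bound holds for every base measure and every per-sample data augmentation, even if their weight is chosen in hindsight. The DRO lower bound holds for every jointly convex divergence and every sample-independent radius that makes the worst-case cost a valid upper bound for all decisions. It also shows that the best possible robustness measure over such balls is of order $\min\{1,\sqrt{d/n}\}$. In the example that proves this, plain empirical risk minimization finds the exact optimum.

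## I. Introduction

### A. Background

Many learning and decision problems take the form

$$
T(P_0):=\min_{x\in\mathcal X}M(x,P_0),\qquad M(x,P):=\mathbb E_P\,h(x,\xi). \tag{1}
$$

Here $x\in\mathbb R^d$ is a decision, $h$ is a known cost function, and $P_0$ is an unknown distribution on a set $\Xi$. The learner sees $n$ independent samples with empirical distribution $\hat P_n$. A decision is judged by its **excess risk** $\mathcal E(x,P_0):=M(x,P_0)-T(P_0)$. The simplest method, empirical risk minimization (ERM), minimizes $M(x,\hat P_n)$.

### B. Problem Statement

Wang and Wang [1] study three ways to protect ERM against the error in $\hat P_n$:

$$
\min_x\ M\big(x,(1-\beta)\hat P_n+\beta\hat P\big), \tag{2}
$$

$$
\min_x\ \sup_{P\in B(\hat P_n)}M(x,P), \tag{3}
$$

$$
\min_x\ M(x,\hat P_n)+\lambda f(x). \tag{4}
$$

Model (2) is the Bayesian method for a Dirichlet-process-like prior with base measure $\hat P$. A Dirichlet process with concentration $\alpha$ gives $\beta=\alpha/(\alpha+n)$. Model (3) is DRO over a ball $B(\hat P_n)$, and (4) is regularization.

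They also introduce the **robustness measure**

$$
L^*:=\min_x\ \sup_{P\in B(\hat P_n)}\big|M(x,P)-T(\hat P_n)\big|, \tag{5}
$$

where the divergence defining the ball is left to the user. Two of their results link the frameworks.

1. If $f=M(\cdot,\hat P)$ for a distribution $\hat P$, then (4) is an instance of (2) [1, Thm. 5].
2. If the ball contains $P_0$, the generalization gap of the solution of (5) is at most $2L^*$ [1, Thm. 6].

We ask how much these results can deliver. Can the best prior compete with the best regularizer? How small can the best divergence make $L^*$, and how good is the resulting decision?

### C. Literature Review

Model (2) comes from the posterior mean of the Dirichlet process [2]. For particular costs, a suitable base measure reproduces familiar penalties such as ridge [1], [3]. Data augmentation can be modeled by a Markov kernel and also has a regularizing effect [4].

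DRO turns a confidence region for $P_0$ into an upper bound on the true cost [5]. It coincides with regularization for several cost functions [6], and its guarantees can depend only weakly on the hypothesis class [7]. Recent work tailors the ambiguity set to the cost [8], [9]. In particular, Fang et al. [8] obtain a radius and an excess risk of order $\sqrt{d/n}$, up to logarithms, whatever the dimension of $\xi$. Asymptotic optimality and conservatism are studied in [10]–[12].

Ridge regularization has excess risk $O(1/\sqrt n)$ on every bounded convex Lipschitz problem [13], [14]. Feldman [15] proved that uniform convergence can require $\Omega(d/\varepsilon^2)$ samples and that some ERM can require $\Omega(d/\varepsilon)$. Carmon, Livni, and Yehudayoff [16] proved that $\tilde O(d/\varepsilon+1/\varepsilon^2)$ samples suffice for every ERM. Burla and Livni [17] recently gave a problem with $d=O(n)$ on which all ERMs fail.

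### D. Research Gaps and Motivations

The lower bounds just cited concern the unmodified empirical objective. They do not exclude a good prior or a good ambiguity set. A prior might penalize exactly the decisions that overfit. An ambiguity set might give a tight bound near the optimum and a loose one elsewhere.

The condition $f=M(\cdot,\hat P)$ is described in [1] as mild. However, the constructions offered there let $\hat P$ vary with $x$, so they do not define one prior on the data. This leaves open whether the regularizers that do come from a prior are statistically as good as the others.

### E. Contributions

Table I summarizes the answer. All entries are tight up to constant factors.

**Table I. Worst-case performance after optimal tuning**

| Framework | Excess risk | Samples for excess risk $\varepsilon$ |
|---|---|---|
| Regularization (known) | $1/\sqrt n$ | $1/\varepsilon^2$ |
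| Dirichlet-process-like priors and data augmentation | $\min\{1,\ d/n+1/\sqrt n\}$ | $d/\varepsilon+1/\varepsilon^2$ |
| DRO with a valid convex ambiguity rule | $\min\{1,\sqrt{d/n}\}$ | $d/\varepsilon^2$ |

1. We construct one problem in each large dimension on which every valid convex ambiguity rule has robustness measure and excess risk $\Omega(\min\{1,\sqrt{d/n}\})$. On the same samples, ERM is exactly optimal (Theorem 1 and Corollary 1).
2. We construct one problem in each large dimension on which no base measure and no augmentation kernel improves the worst-case rate of ERM (Theorem 2).
3. We match both lower bounds (Theorem 3). We also show that neither the convexity of the rule nor the restriction on the prior can be dropped (Proposition 2 and Remark 4).

### F. Notations, Preliminaries, and Organization

The set of distributions on $\Xi$ is $\mathcal M(\Xi)$, and $[N]:=\{1,\dots,N\}$. Norms are Euclidean unless marked otherwise. The symbols $c$, $C$, and $m_0$ denote positive absolute constants, and $\asymp$ means equality up to constant factors. Section II states the results and Section III concludes. Appendix A lists the standard tools, and Appendices B–E contain the proofs.

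## II. Main Results

This section proceeds as follows.

1. Subsection II-A defines the problems and the classes of methods.
2. Subsections II-B and II-C give the lower bounds for DRO and for Bayesian methods.
3. Subsection II-D gives the upper bounds and the three rates.
4. Subsections II-E and II-F contain comparisons and examples.

### A. Concept System

**Definition 1 (Convex Problem).** A *$d$-dimensional convex problem* consists of a finite set $\Xi$, a nonempty compact convex subset $\mathcal X$ of the unit ball of $\mathbb R^d$, and convex $1$-Lipschitz functions $h(\cdot,\xi):\mathbb R^d\to\mathbb R$ with $|h|\le1$ on $\mathcal X$. □

Taking $\Xi$ finite avoids measurability questions and only strengthens the lower bounds.

**Definition 2 (Valid Concave Bound).** A function $U:\mathcal X\times\mathcal M(\Xi)\to\mathbb R$ is a *concave bound* if $U(x,\cdot)$ is concave for every $x$. It is *$(n,\eta)$-valid* if, for every $P_0\in\mathcal M(\Xi)$,

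$$
P_0^n\big[\,M(x,P_0)\le U(x,\hat P_n)\ \text{ for all }x\in\mathcal X\,\big]\ge1-\eta. \tag{6}
$$

□

Condition (6) is the high-probability form of the upper bound sought in [1, Eq. (4)].

**Definition 3 (Convex Ambiguity Rule).** An *ambiguity rule* assigns a nonempty set $B(Q)\subseteq\mathcal M(\Xi)$ to each $Q\in\mathcal M(\Xi)$. It is *convex* if its graph $\{(P,Q):P\in B(Q)\}$ is convex. It is *$(n,\eta)$-valid* if $U_B(x,Q):=\sup_{P\in B(Q)}M(x,P)$ satisfies (6). □

For a convex rule, $U_B$ is a concave bound. Indeed, mixing elements of $B(Q_0)$ and $B(Q_1)$ gives an element of the set assigned to the same mixture of $Q_0$ and $Q_1$. A rule that covers every $P_0$ with probability $1-\eta$ is valid, but validity does not require coverage.

**Example 1.** The rule $B(Q)=\{P:\Delta(P,Q)\le\rho\}$ is convex whenever $\Delta$ has convex sublevel sets in the pair $(P,Q)$. This includes:

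- all $\phi$-divergences, in either order of the arguments;
- all optimal transport costs, and hence Wasserstein distances of every order;
- all integral probability metrics, including those built from $h$.

Intersections of convex rules are convex. The center $Q$ may also be replaced by an affine function of $Q$, such as the mixture in (2). The divergence and the radius may depend on the problem, on $n$, and on $\eta$, but not on the sample. □

**Definition 4 (Augmented Bayesian Method).** Let $\Gamma$ be a Markov kernel on $\Xi$, fixed before sampling, and write $(Q\Gamma)(\xi')=\sum_\xi Q(\xi)\Gamma(\xi,\xi')$. An *augmented Bayesian method* solves

$$
\min_{x\in\mathcal X}\ M\big(x,(1-\beta)\hat P_n+\beta\hat P_n\Gamma\big), \tag{7}
$$

where $\beta\in[0,1]$ may depend on the sample. □

If every row of $\Gamma$ equals $\hat P$, then (7) is (2). Other kernels describe random transformations of the individual samples, such as noise injection.

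### B. Distributionally Robust Optimization

In the next theorem, the decision $0$ costs nothing under any distribution. A profitable decision exists and ERM finds it, but no valid concave bound can certify a profit.

**Theorem 1 (Lower Bound for Concave Bounds).** For every $d\ge m_0$ there is a $d$-dimensional convex problem with $0\in\mathcal X$ and $h(0,\cdot)=0$ that has the following property. Let $n\ge m_0$, let $r:=\min\{1,\sqrt{d/n}\}$, and let $U$ be an $(n,\eta)$-valid concave bound. Then there is a distribution $P_0$, with a unique optimal decision $x_0$ and with $T(P_0)\le-cr$, such that the following hold together with probability at least $0.9-2\eta$:

(a) $U(0,\hat P_n)\ge0$, and $U(x,\hat P_n)>0$ for all $x\in\mathcal X\setminus\{0\}$;

(b) $x_0$ is the only empirical risk minimizer, and $T(\hat P_n)\le-cr$.

*Proof:* See Appendix B. The sample contains weak votes about a hidden sign vector, together with keys that reveal it. The empirical distribution is a mixture of one with extra keys and one with the keys erased. Concavity forces $U$ to keep a fixed share of the uncertainty in the second one. □

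**Corollary 1 (Lower Bound for Robustness Measures).** Let $B$ be an $(n,\eta)$-valid convex ambiguity rule, and apply Theorem 1 to $U_B$. On the event in that theorem, both (3) and (5) have the unique solution $x^*=0$, and

$$
L^*\ge cr,\qquad \mathcal E(x^*,P_0)\ge cr.
$$

On the same event, ERM has zero excess risk.

*Proof:* Since $h(0,\cdot)=0$, we have $U_B(0,\hat P_n)=0$. By (a), $0$ is the only solution of (3). The objective of (5) equals $-T(\hat P_n)$ at $0$. At any other $x$, it is at least $U_B(x,\hat P_n)-T(\hat P_n)>-T(\hat P_n)$. Hence $0$ is the only solution of (5), and $L^*=-T(\hat P_n)\ge cr$. Finally, $\mathcal E(0,P_0)=-T(P_0)\ge cr$. □

**Remark 1.** Theorem 6 of [1] also bounds the generalization gap of the ERM solution $\bar x$ by $\|\bar x-x^*\|\,\mathbb E_{P_0}L(\xi)+L^*$, where $L(\xi)$ is a Lipschitz constant of $h(\cdot,\xi)$. On the event above, our construction has $\|\bar x-x^*\|=1$ and $\mathbb E_{P_0}L(\xi)\ge0.24$. That bound therefore does not tend to zero uniformly in $P_0$, even in fixed dimension. The gap it estimates is the sampling error at the single point $x_0$, which is of order $1/\sqrt n$. □

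**Remark 2.** Theorem 1 also applies to $U(x,Q)=M(x,Q)+\lambda f(x)$. A regularized objective that satisfies (6) must therefore overstate the optimal cost by $cr$. Regularization can pay this price with an additive constant, which leaves its decision unchanged. DRO cannot, because every ambiguity set evaluates the decision $0$ exactly. □

### C. Bayesian Methods

For a prior to regularize, it must put weight on observations that are relevant to $P_0$ but missing from the sample. In the next theorem, no prior can do this, and neither can a transformation of individual samples.

**Theorem 2 (Lower Bound for Priors and Augmentation).** For every $d\ge m_0$ there is a $d$-dimensional convex problem with the following property. For every $n\le d^2$ and every Markov kernel $\Gamma$, there is a distribution $P_0$ such that, with probability at least $0.9$,

$$
\mathcal E(x^*,P_0)\ge c\min\{1,d/n\}
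$$

simultaneously for all $\beta\in[0,1]$ and all minimizers $x^*$ of (7).

*Proof:* See Appendix C. The observations are lines through a hidden point of a finite plane. Two lines share at most one point. For some hidden point, $\Gamma$ therefore moves almost no mass between the lines through it. □

Since the statement is simultaneous in $\beta$, choosing the weight by cross-validation, or even with knowledge of $P_0$, does not help.

**Corollary 2 (No Prior Replaces Ridge).** Consider the problem of Theorem 2 with $n\le d$. For every regularizer of the form $f=M(\cdot,\hat P)$, there is a $P_0$ such that, with probability at least $0.9$, every solution of (4) for every $\lambda\ge0$ has excess risk at least $c$. Ridge regularization has expected excess risk at most $2/\sqrt n$ for every $P_0$.

*Proof:* Take all rows of $\Gamma$ equal to $\hat P$, and set $\beta=\lambda/(1+\lambda)$. The last statement is Proposition 1(a) below. □

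**Remark 3.** Both constructions extend to the whole unit ball by replacing $h$ with $(h+2\operatorname{dist}(\cdot,\mathcal X))/7$. Under every distribution, projecting an outside point onto $\mathcal X$ then strictly lowers its expected cost, so the same proofs apply. □

### D. Regularization and the Three Rates

The following upper bounds are essentially known. Part (a) is from [13], [14]. Part (b) follows the argument of [16], applied at several scales to avoid a logarithm. Part (c) uses a two-sided version of the ball in [8].

**Proposition 1 (Upper Bounds).** The following hold for every $d$-dimensional convex problem and every $P_0$.

(a) With $f(x)=\|x\|^2$ and $\lambda=1/\sqrt n$, model (4) has expected excess risk at most $2/\sqrt n$.

(b) With any $\hat P$ and any $\beta\le1/(n+1)$, model (2) has expected excess risk at most $64d/n+16/\sqrt n$.

(c) Let $\Delta_h(P,Q):=\max_{x\in\mathcal X}|M(x,P)-M(x,Q)|$ and $\rho:=C\sqrt{(d+\ln(1/\eta))/n}$. The $\Delta_h$-ball of radius $\rho$ is a convex rule that covers $P_0$ with probability at least $1-\eta$. It has $L^*\le\rho$, and the solutions of (3) and (5) have expected excess risk at most $3\rho$.

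*Proof:* See Appendix D. □

For a class $\mathsf F$ of methods, define

$$
R_{\mathsf F}(n,d):=\sup_{(\mathcal X,\Xi,h)}\ \inf_{\text{method in }\mathsf F}\ \sup_{P_0}\ \mathbb E\,\mathcal E(x^*,P_0),
$$

where the first supremum is over $d$-dimensional convex problems. The method, including its choice among minimizers, is selected after the problem is known.

The class $\mathsf{Reg}$ consists of the models (4) with continuous $f$. The class $\mathsf{Bayes}$ consists of the models (7). The class $\mathsf{DRO}$ consists of the models (3) and (5) with $(n,\eta)$-valid convex rules.

**Theorem 3 (Three Rates).** Fix $\eta\in(0,1/4]$. For all $n,d\ge1$,

$$
R_{\mathsf{Reg}}\asymp\frac1{\sqrt n},\qquad
R_{\mathsf{Bayes}}\asymp\min\Big\{1,\frac dn+\frac1{\sqrt n}\Big\},\qquad
R_{\mathsf{DRO}}\asymp\min\Big\{1,\sqrt{\frac dn}\Big\}.
$$

The constants are absolute, except that the upper bound for $\mathsf{DRO}$ depends on $\eta$. The second rate is unchanged if the class is restricted to (2).

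*Proof:* See Appendix E, which combines the results above with a two-point argument. □

The DRO lower bound needs convexity of the whole graph. Convexity of each set $B(Q)$ is not enough.

**Proposition 2 (Convexity of the Rule Is Needed).** Let $x_Q$ minimize $M(x,Q)+\|x\|^2/\sqrt n$ over $\mathcal X$, and set

$$
B(Q):=\Big\{P:\ |M(x_Q,P)-M(x_Q,Q)|\le\frac5{\eta\sqrt n}\Big\}.
$$

For every convex problem and every $P_0$, this rule covers $P_0$ with probability at least $1-\eta$, and $L^*\le6/(\eta\sqrt n)$. With probability at least $1-2\eta$, every solution of (3) has excess risk at most $7/(\eta\sqrt n)$.

*Proof:* See Appendix D. □

Building the set around a learned reference decision follows [9]. Here the coverage of the set comes from the stability of ridge regularization.

**Remark 4.** The Bayesian lower bound cannot extend to all priors on $\mathcal M(\Xi)$, for a classical reason [18]. The decision rules $\Xi^n\to\mathcal X$ form a compact convex set. Their expected excess risk is convex in the rule and jointly continuous in the rule and $P_0$. By the minimax theorem, some minimax rule is a Bayes rule for a least favorable prior. By Proposition 1(a), its risk is at most $2/\sqrt n$. □

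### E. Comparisons With Existing Literature

*1) Comparisons With the DRO Literature:* Gupta [10] shows that many popular ambiguity sets are larger than an asymptotically optimal Bayesian set. Van Parys et al. [11] prove that relative-entropy DRO is optimal in a large-deviation regime. Lam [12] shows that DRO cannot improve on ERM asymptotically in regular problems. The lower bounds of Duchi and Namkoong [19] concern the robust risk, which is a different target from (1).

Corollary 1 is a finite-sample lower bound on the ordinary excess risk, and it applies to all valid convex rules. It shows that the factor $\sqrt d$ in [8] cannot be removed by a better convex design. It also limits the guarantees of [7], which replace the complexity of the hypothesis class by a norm of the optimal cost function. In the worst case, the product of that norm and a fixed covering radius is at least of order $\min\{1,\sqrt{d/n}\}$.

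*2) Comparisons With the Stochastic Convex Optimization Literature:* Both constructions use Feldman's device of taking a maximum over well-separated code words [15]. Theorem 2 also uses a weak linear term to steer the minimizer to an overfitting code word, an idea found in [17]. Redrawing a parameter from its posterior, as in Appendix B, is a standard step known as the Nishimori identity [20]. The new ingredients are the erased-key decomposition in Theorem 1 and the incidence construction in Theorem 2.

For $\beta=0$ and $n\asymp d$, Theorem 2 reduces to the exact-minimizer result of [17]. It extends that result to every base measure, augmentation kernel, and weight, with the sharp dependence on $d/n$. It does not recover the results of [17] on approximate minimizers.

### F. Concrete Examples

*1) Three Distinct Rates:* When $n\asymp d^{3/2}$, the excess risks in Theorem 3 are of order $d^{-3/4}$, $d^{-1/2}$, and $d^{-1/4}$. When $n\le d$, only the first rate is small.

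*2) Linear Regression:* For the squared error, a centered base measure with identity covariance makes (2) equal to ridge regression [1]. One base measure then supplies curvature in every direction. Corollary 2 shows that convex costs in general have no base measure with the same statistical effect.

*3) Wasserstein Balls:* Choose any metric on the set $\Xi$ of Theorem 1, any order of the Wasserstein distance, and any radius. Then either (6) fails for some distribution, or Corollary 1 applies and the robust model misses a profit of order $r$ that ERM collects.

## III. Discussions and Conclusions

The conditional results of [1] remain true, but they cannot be strengthened to a statistical equivalence of the three frameworks.

1. Restricting regularizers to those generated by a base measure adds a term $d/\varepsilon$ to the sample complexity.
2. Requiring a valid convex ambiguity rule raises it to $d/\varepsilon^2$, the cost of uniform convergence.
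3. A dimension-free robustness measure is possible in general only with a nonconvex rule.

These are worst-case statements, and the constants have not been optimized. The DRO lower bound does not cover a radius or a divergence selected from the sample. It also does not cover rules that give up (6). One such rule is the ball of radius zero, which gives ERM and the middle rate. Whether convex rules that give up (6) can always reach $O(1/\sqrt n)$ remains open.

## Appendix A. Technical Preliminaries

**Fact 1 (Codes).** The space $\mathbb R^D$ contains at least $e^{D/8}$ unit vectors with pairwise inner products at most $1/2$. In particular, $\mathbb R^{6N}$ contains $2^N$ such vectors.

*Proof:* Choose vectors greedily from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-D/8}$ of this set. □

**Fact 2 (Nets and Uniform Deviations).** Every subset of the unit ball of $\mathbb R^d$ contains an $s$-net of size at most $(1+2/s)^d$. Consequently, for every convex problem, symmetrization and Dudley's entropy integral give $\mathbb E\,\Delta_h(P_0,\hat P_n)\le C\sqrt{d/n}$. By the bounded differences inequality, $\Delta_h(P_0,\hat P_n)$ exceeds its mean by more than $\sqrt{2\ln(1/\eta)/n}$ with probability at most $\eta$. See [21, Chaps. 2, 4, and 5].

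**Fact 3 (First-Order Condition).** If $x_0$ solves (1), there are subgradients $g_\xi\in\partial h(x_0,\xi)$ with $\|g_\xi\|\le1$ such that $\langle\mathbb E_{P_0}g_\xi,\,x-x_0\rangle\ge0$ for all $x\in\mathcal X$. This is the usual optimality condition combined with the sum rule for subgradients; cf. [16].

## Appendix B. Proof of Theorem 1

*Step 1: The problem.* Let $N:=\lfloor(d-1)/6\rfloor$. Take unit vectors $c_\sigma\in\mathbb R^{6N}$, indexed by $\sigma\in\{\pm1\}^N$, as in Fact 1. Define

$$
\mathcal X:=\{x=(y,t):\|y\|\le t\le1\},\qquad u_\sigma(x):=t-\langle c_\sigma,y\rangle,\qquad x_\sigma:=(c_\sigma,1).
$$

On $\mathcal X$ we have $u_\sigma\ge0$, with equality only if $y=tc_\sigma$. We normalize the problem in Step 6.

The set $\Xi$ has four kinds of elements.

| Observation $\xi$ | Cost $h(x,\xi)$ |
|---|---|
| a vote $(j,b)\in[N]\times\{\pm1\}$ | $\max_{\omega\in\{\pm1\}^N}\{-b\omega_jt-4u_\omega(x)\}$ |
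| a key $\sigma\in\{\pm1\}^N$ | $40\,u_\sigma(x)$ |
| the blank $\circ$ | $0$ |
| the fee $\bullet$ | $t$ |

Each cost is a maximum of linear functions, so it is convex and vanishes at $0$.

For $\omega\ne\sigma$ we have $u_\omega(x_\sigma)\ge1/2$, so the term $\omega$ in a vote's cost is at most $-1$ at $x_\sigma$. Therefore

$$
h(x_\sigma,(j,b))=-b\sigma_j,\qquad h(x,(j,b))\ge t\,h(x_\sigma,(j,b))-4u_\sigma(x).
$$

Suppose that $P$ gives mass at least $1/8$ to the key $\sigma$ and no mass to other keys. Since $40/8-4=1$, it follows that

$$
M(x,P)\ge t\,M(x_\sigma,P)+u_\sigma(x)\qquad\text{for all }x\in\mathcal X. \tag{8}
$$

If in addition $M(x_\sigma,P)<0$, then (8) shows that $x_\sigma$ is the unique minimizer of $M(\cdot,P)$.

*Step 2: The distributions.* Put $\delta:=\frac1{100}\min\{1,\sqrt{N/n}\}$ and $\nu:=7\delta/16$. For $\theta\in[0,1]$, define $P_{\sigma,\theta}$ by

$$
P_{\sigma,\theta}(j,b)=\frac{1+\delta b\sigma_j}{4N},\qquad P_{\sigma,\theta}(\bullet)=\nu,
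$$

$$
P_{\sigma,\theta}(\sigma)=\theta\big(\tfrac12-\nu\big),\qquad P_{\sigma,\theta}(\circ)=(1-\theta)\big(\tfrac12-\nu\big).
$$

Direct summation gives

$$
M(x_\sigma,P_{\sigma,\theta})=\nu-\frac\delta2=-\frac\delta{16},\qquad
M(x_\sigma,P_{\sigma',0})=\nu-\frac{\delta\langle\sigma,\sigma'\rangle}{2N}. \tag{9}
$$

By (8), $x_\sigma$ is the unique optimal decision for $P_{\sigma,1/2}$, and $T(P_{\sigma,1/2})=-\delta/16$.

*Step 3: Erasing the keys.* Draw $\sigma$ uniformly, and draw a sample $S$ of size $n$ from $P_{\sigma,1/2}$. Let $\hat P_n$ be its empirical distribution. Form $S_1$ from $S$ by replacing every blank with the key $\sigma$. Form $S_0$ from $S$ by replacing every key with a blank. Let $Q_1$ and $Q_0$ be their empirical distributions. Given $\sigma$, the sample $S_i$ has law $P_{\sigma,i}^n$ for $i=0,1$.

Now draw $\sigma'$ from the conditional law of $\sigma$ given $S_0$, using fresh randomness. The pairs $(\sigma',S_0)$ and $(\sigma,S_0)$ have the same law. Two applications of (6) show that, with probability at least $1-2\eta$,

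$$
U(x,Q_1)\ge M(x,P_{\sigma,1})\quad\text{and}\quad U(x,Q_0)\ge M(x,P_{\sigma',0})\qquad\text{for all }x\in\mathcal X. \tag{10}
$$

*Step 4: Three likely events.* Consider

$$
E_1=\big\{\hat P_n(\sigma),\,\hat P_n(\circ)\in[\tfrac16,\tfrac13]\big\},
$$

$$
E_2=\big\{M(x_\sigma,\hat P_n)\le-\tfrac\delta{32}\big\},\qquad
E_3=\big\{\langle\sigma,\sigma'\rangle\le\tfrac N4\big\}.
$$

The two frequencies in $E_1$ have means in $[0.247,0.25]$. Chebyshev's inequality with deviation $0.08$ gives $\Pr(E_1^c)\le80/n$.

On the support of $P_{\sigma,1/2}$ we have $|h(x_\sigma,\cdot)|\le1$. By (9) and Chebyshev's inequality,

$$
\Pr(E_2^c)\le\frac{1024}{n\delta^2}=\frac{1024\cdot10^4}{\min\{n,N\}}.
$$

For $E_3$, let $V_j$ be the number of votes $(j,+1)$ minus the number of votes $(j,-1)$. The likelihood of $S_0$ factorizes over the coordinates of $\sigma$. Given $S_0$, these coordinates are therefore independent, with means $\mu_j=\tanh(V_j\operatorname{artanh}\delta)$. Since $V_j$ is an integer and $\tanh$ is subadditive on $[0,\infty)$, we have $|\mu_j|\le\delta|V_j|$.

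Given $\sigma$, the variable $V_j$ is a sum of $n$ independent terms with mean $\delta\sigma_j/(2N)$ and second moment $1/(2N)$. Hence

$$
\mathbb E\mu_j^2\le\frac{n\delta^2}{2N}+\Big(\frac{n\delta^2}{2N}\Big)^2\le10^{-4}.
$$

For $i\ne j$, conditioning on $S_0$ gives $\mathbb E[\sigma_i\sigma'_i\sigma_j\sigma'_j]=\mathbb E[\mu_i^2\mu_j^2]\le10^{-4}$. Thus $\mathbb E(\langle\sigma,\sigma'\rangle/N)^2\le1/N+10^{-4}$, and $\Pr(E_3^c)\le16/N+0.0016$.

For $m_0$ large enough, the three failure probabilities sum to at most $0.1$.

*Step 5: Using concavity.* Suppose that (10), $E_1$, $E_2$, and $E_3$ all hold. Set

$$
\theta:=\frac{\hat P_n(\sigma)}{\hat P_n(\sigma)+\hat P_n(\circ)}\in[\tfrac13,\tfrac23],\qquad
P':=\theta P_{\sigma,1}+(1-\theta)P_{\sigma',0}.
$$

The samples $S$, $S_0$, and $S_1$ contain the same votes and fees, so $\hat P_n=\theta Q_1+(1-\theta)Q_0$ exactly. Concavity and (10) give $U(x,\hat P_n)\ge M(x,P')$ for all $x$.

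By (9) and $E_3$,

$$
M(x_\sigma,P')\ge\nu-\frac\delta2\Big(\theta+\frac{1-\theta}4\Big)\ge\frac{7\delta}{16}-\frac{3\delta}8=\frac\delta{16}.
$$

The only key in the support of $P'$ is $\sigma$, and its mass is $\theta(\frac12-\nu)\ge\frac18$. Inequality (8) now gives $U(x,\hat P_n)\ge t\delta/16$. Since $t>0$ on $\mathcal X\setminus\{0\}$, this proves (a). Statement (b) follows from $E_1$, $E_2$, and (8) applied to $\hat P_n$.

*Step 6: Conclusion.* Statements (a) and (b) involve only $\sigma$ and $S$. They hold with probability at least $0.9-2\eta$ on average over $\sigma$, and hence for some fixed $\sigma$. Take $P_0:=P_{\sigma,1/2}$ for this $\sigma$.

Finally, replace $\mathcal X$ by $\mathcal X/\sqrt2$ and $h(x,\xi)$ by $h(\sqrt2x,\xi)/80$, and pad with zero coordinates up to dimension $d$. This gives a convex problem in the sense of Definition 1 and divides all costs by $80$. For large $d$ we have $N\ge d/7$, so $\delta\ge r/300$. The theorem follows.

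After this normalization, $\|x_0\|=1$. The cost of the key has Lipschitz constant $1$ and probability above $0.24$, as used in Remark 1. □

## Appendix C. Proof of Theorem 2

Set

$$
N:=2\lfloor d/16\rfloor,\qquad \tau:=\frac1{32d^2},\qquad \kappa:=\frac\tau{64N}.
$$

By Bertrand's postulate, choose a prime $q$ between $(N+2)/\kappa$ and $2(N+2)/\kappa$. Then $q>N$ and $q=O(d^4)$.

*Step 1: A block that overfits.* Take unit vectors $c_A\in\mathbb R^{6N}$, indexed by $A\subseteq[N]$, as in Fact 1. Let $z_A:=(c_A,\mathbf 1_A/N)$, and let $\mathcal Z$ be the convex hull of these points. For $z=(v,s)$ and $j\in[N]$, define

$$
g_j(z):=\max\Big\{0,\ \max_{A\not\ni j}\big(2\langle c_A,v\rangle-1\big)\Big\}+\Big(\frac1N-s_j\Big)+\tau\sum_{i=1}^Ns_i. \tag{11}
$$

This function is convex and $4$-Lipschitz. On $\mathcal Z$, all three terms are nonnegative, the first is at most $1$, and $g_j\le2$. The first term vanishes at $z_A$ whenever $j\in A$. In particular, $g_j(z_{[N]})=\tau$.

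**Lemma 1.** Let $I\subseteq[N]$, and let $w_1,\dots,w_N\ge0$ have sum $W\in[\frac14,1]$. Suppose that $w_j\ge2\tau$ for $j\in I$ and that $\sum_{j\notin I}w_j\le\kappa$. Then every minimizer $z$ of $\sum_jw_jg_j$ over $\mathcal Z$ satisfies $g_j(z)\ge\frac12$ for all $j\notin I$.

*Proof:* The first terms of (11) contribute at least $0$ to the objective at $z=(v,s)$ and at most $\kappa$ at $z_I$. Optimality of $z$ therefore gives

$$
\sum_{i=1}^N(\tau W-w_i)\Big(s_i-\frac{\mathbf 1_I(i)}N\Big)\le\kappa.
$$

For $i\in I$, the first factor is at most $-\tau$ and the second is nonpositive. For $i\notin I$, the first factor is at least $\tau/4-\kappa\ge\tau/8$ and the second is nonnegative. Hence $\|s-\mathbf 1_I/N\|_1\le8\kappa/\tau=1/(8N)$.

Write $z=\sum_A\pi_Az_A$ as a convex combination. Then

$$
\|s-\mathbf 1_I/N\|_1=\frac1N\sum_A\pi_A|A\triangle I|\ge\frac{1-\pi_I}N.
$$

So $\pi_I\ge7/8$, and $\langle c_I,v\rangle\ge\pi_I-(1-\pi_I)\ge3/4$. For $j\notin I$, taking $A=I$ in (11) gives $g_j(z)\ge1/2$. □

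*Step 2: The problem.* Write points of the plane $\mathbb F_q^2$ as $k=(k_1,k_2)$. Let $\Xi$ consist of the axis-parallel lines $\{k_1=m\}$ and $\{k_2=m\}$ and the slanted lines $\{k_2=jk_1+m\}$, where $m\in\mathbb F_q$ and $j\in[N]$. There are $(N+2)q$ lines.

Let $D:=\lceil8\ln q\rceil$, and take unit vectors $a_m\in\mathbb R^D$, $m\in\mathbb F_q$, as in Fact 1. A decision is $x=(y,z,t)$, where $y=(y_1,y_2)$ with $\|y_1\|,\|y_2\|\le1$, $z\in\mathcal Z$, and $t\in[0,1]$. Its dimension is $2D+7N+1$, which is at most $d$ for large $d$. Put

$$
u_k(y):=\big(1-\langle a_{k_1},y_1\rangle\big)+\big(1-\langle a_{k_2},y_2\rangle\big)\ge0.
$$

For an axis-parallel line, and for a slanted line $\ell$ of slope $j$, define

$$
h(x,\{k_i=m\}):=\frac t4+80\big(1-\langle a_m,y_i\rangle\big),
$$

$$
h(x,\ell):=\frac t4+\max\Big\{0,\ \max_{k\in\ell}\big[g_j(z)+2-t-20u_k(y)\big]\Big\}.
$$

These costs are convex. Their Lipschitz constants, their values, and the radius of the domain are bounded by absolute constants. Rescaling and padding therefore give a problem as in Definition 1 and change excess risks by a constant factor. We work with the unscaled problem.

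If $k'\ne k$, the two points differ in some coordinate $i$, and

$$
u_k(y)+u_{k'}(y)\ge2-\|a_{k_i}+a_{k'_i}\|\ge2-\sqrt3>\tfrac14.
$$

Suppose that $u_k(y)\le1/20$. Then $20u_{k'}(y)\ge4$ for all $k'\ne k$. Since $1\le g_j(z)+2-t\le4$, every slanted line $\ell$ of slope $j$ then satisfies

$$
h(x,\ell)=\frac t4+\mathbf 1[k\in\ell]\,\big(g_j(z)+2-t-20u_k(y)\big). \tag{12}
$$

*Step 3: The distribution.* Fix $n\le d^2$ and $\Gamma$. Define

$$
\Lambda(k):=\sum_{\ell\ne\ell':\ k\in\ell\cap\ell'}\Gamma(\ell,\ell').
$$

Two distinct lines share at most one point, so $\sum_k\Lambda(k)\le|\Xi|=(N+2)q$. We can therefore fix a point $k$ with $\Lambda(k)\le(N+2)/q\le\kappa$.

Let $\ell_j$ be the line of slope $j$ through $k$, and put $\gamma_j:=\Gamma(\ell_j,\ell_j)$. Choose $J\subseteq[N]$ of size $N/2$ such that either $\gamma_j\ge1/16$ for all $j\in J$, or $\gamma_j<1/16$ for all $j\in J$. Fix $j_0\in J$, and let $J':=J\setminus\{j_0\}$ and $p:=1/(20\max\{n,N\})$.

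Let $P_0$ give mass $1/4$ to each axis-parallel line through $k$, mass $p$ to each $\ell_j$ with $j\in J'$, and the remaining mass to $\ell_{j_0}$. The slanted lines have total mass $1/2$. Keeping only the term for $k$ in their costs gives

$$
M(x,P_0)\ge1-\frac t4+10u_k(y)+\sum_{j\in J}P_0(\ell_j)g_j(z).
$$

By (12), the decision $((a_{k_1},a_{k_2}),z_{[N]},1)$ has expected cost $3/4+\tau/2$. Therefore

$$
\mathcal E(x,P_0)\ge10u_k(y)+\frac{1-t}4+p\sum_{j\in J'}g_j(z)-\frac\tau2. \tag{13}
$$

Let $I:=\{j:\hat P_n(\ell_j)>0\}\subseteq J$. Each $j\in J'$ belongs to $I$ with probability at most $np\le1/20$. By Markov's inequality,

$$
|J'\setminus I|\ge|J'|/2 \tag{14}
$$

with probability at least $0.9$. Fix a sample for which (14) holds.

*Step 4: Every minimizer is poor.* Let $\beta\in[0,1]$, and let $x^*=(y^*,z^*,t^*)$ solve (7). Let $w_j$ be the mass of $\ell_j$ under $(1-\beta)\hat P_n+\beta\hat P_n\Gamma$, and put $W:=\sum_{j\in[N]}w_j\le1$. All sampled lines pass through $k$, so

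$$
w_j=(1-\beta+\beta\gamma_j)\hat P_n(\ell_j)+e_j,\qquad e_j\ge0,\qquad\sum_je_j\le\Lambda(k)\le\kappa. \tag{15}
$$

If $u_k(y^*)>1/20$, then (13) gives $\mathcal E(x^*,P_0)\ge1/2-\tau/2$. Otherwise, hold $y=y^*$ fixed. By (12), the pair $(z^*,t^*)$ minimizes

$$
\big(\tfrac14-W\big)t+\sum_jw_jg_j(z)
$$

over $\mathcal Z\times[0,1]$. If $W<1/4$, then $t^*=0$, and (13) gives $\mathcal E(x^*,P_0)\ge1/4-\tau/2$.

It remains to treat $W\ge1/4$. We claim that $1-\beta+\beta\gamma_j\ge1/16$ for all $j\in J$. This is clear if $\gamma_j\ge1/16$ on $J$. If $\gamma_j<1/16$ on $J$, then (15) gives $1/4\le W\le1-\beta+1/16+\kappa$, so $1-\beta\ge1/8$. The claim holds in both cases.

It follows that $w_j\ge1/(16n)\ge2\tau$ for $j\in I$. By (15), we also have $\sum_{j\notin I}w_j\le\kappa$. Lemma 1, (13), and (14) yield

$$
\mathcal E(x^*,P_0)\ge\frac{p|J'|}4-\frac\tau2=\frac{N-2}{160\max\{n,N\}}-\frac1{64d^2}.
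$$

For large $d$ we have $d/10\le N-2\le N\le d$. Also $\min\{1,d/n\}\ge1/d$, because $n\le d^2$. In all three cases, therefore, $\mathcal E(x^*,P_0)\ge\min\{1,d/n\}/3200$. The event (14) does not depend on $\beta$ or $x^*$, which completes the proof. □

## Appendix D. Proofs of Propositions 1 and 2

Throughout this appendix, $x_0$ solves (1) and $Q:=\hat P_n$.

*Proposition 1(a).* Let $\lambda=1/\sqrt n$, and let $x_Q$ be the ridge solution. Suppose that $x$ and $x'$ are the ridge solutions for two samples that differ in one point. Adding their strong convexity inequalities gives $2\lambda\|x-x'\|^2\le\frac2n\|x-x'\|$, so $\|x-x'\|\le1/\sqrt n$.

Let $Y:=M(x_Q,P_0)-M(x_Q,Q)$. Exchanging one sample point with an independent test point shows that $\mathbb EY\le1/\sqrt n$. Moreover,

$$
M(x_Q,Q)\le T(Q)+\lambda\le M(x_0,Q)+\lambda. \tag{16}
$$

Taking expectations gives $\mathbb E\,\mathcal E(x_Q,P_0)\le\mathbb EY+\lambda\le2/\sqrt n$.

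*Proposition 1(b).* Take $g_\xi$ from Fact 3, and put $G:=\mathbb E_{P_0}g_\xi$ and $\hat G:=\mathbb E_Qg_\xi$. Then $\mathbb E\|G-\hat G\|\le1/\sqrt n$. Define

$$
D_x(\xi):=h(x,\xi)-h(x_0,\xi)-\langle g_\xi,x-x_0\rangle.
$$

This quantity lies in $[0,4]$ and is $2$-Lipschitz in $x$.

For $i\ge1$, let $r_i:=4\cdot2^{-i}$, and let $\mathcal N_i$ be an $(r_i/8)$-net of $\mathcal X$ of size at most $(1+2^{i+2})^d$. Let $\mathcal A_i$ be the family of sets $\{\xi:D_{x'}(\xi)>3r_i/4\}$ with $x'\in\mathcal N_i$. For each $x\in\mathcal X$, some $A\in\mathcal A_i$ satisfies

$$
\{D_x>r_i\}\subseteq A\subseteq\{2D_x>r_i\}. \tag{17}
$$

For a fixed set $A$ with $P_0(A)=a$,

$$
\mathbb E\exp\Big(\frac n2\big(a-2Q(A)\big)\Big)=e^{na/2}\,(1-a+a/e)^n\le1.
$$

Put $Z_i:=\max_{A\in\mathcal A_i}(P_0(A)-2Q(A))_+$. Jensen's inequality gives $\mathbb EZ_i\le\frac2n\ln(1+|\mathcal N_i|)\le2(i+4)d/n$. Hence $Z:=\sum_ir_iZ_i$ has mean at most $48d/n$.

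The function $\psi(v):=\sum_ir_i\mathbf 1[v>r_i]$ satisfies $\psi(v)\le2v$ for all $v\ge0$, and $\psi(v)\ge v$ for $0\le v\le4$. By (17), for every $x\in\mathcal X$,

$$
\mathbb E_{P_0}D_x\le\mathbb E_{P_0}\psi(D_x)\le2\,\mathbb E_Q\psi(2D_x)+Z\le8\,\mathbb E_QD_x+Z.
$$

Since $\mathcal E(x,P_0)=\mathbb E_{P_0}D_x+\langle G,x-x_0\rangle$ and the last term is nonnegative,

$$
\begin{aligned}
\mathcal E(x,P_0)&\le8\big(\mathbb E_QD_x+\langle G,x-x_0\rangle\big)+Z\\
&\le8\big(M(x,Q)-M(x_0,Q)\big)+16\|G-\hat G\|+Z.
\end{aligned}
$$

A solution $x^*$ of (2) has $M(x^*,Q)-M(x_0,Q)\le2\beta/(1-\beta)\le2/n$. Its expected excess risk is thus at most $16/n+16/\sqrt n+48d/n\le64d/n+16/\sqrt n$.

*Proposition 1(c).* The function $\Delta_h$ is jointly convex, and coverage follows from Fact 2. Evaluating (5) at an empirical risk minimizer gives $L^*\le\rho$. The ball contains $Q$, so every solution $x^*$ of (3) or (5) satisfies $M(x^*,Q)\le T(Q)+\rho$. Hence $\mathcal E(x^*,P_0)\le\rho+2\Delta_h(P_0,Q)$, whose mean is at most $3\rho$. □

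*Proposition 2.* Let $Y$ be as above, and put $Y_0:=M(x_0,Q)-M(x_0,P_0)$, so that $\mathbb EY_0^2\le1/n$. By (16) and the optimality of $x_0$, we have $Y\ge-Y_0-\lambda$. Therefore

$$
\mathbb E|Y|=\mathbb EY+2\,\mathbb E(-Y)_+\le\frac5{\sqrt n}.
$$

Markov's inequality gives coverage at radius $\rho:=5/(\eta\sqrt n)$. Evaluating (5) at $x_Q$ and using (16) gives $L^*\le\rho+\lambda\le6/(\eta\sqrt n)$.

When $P_0$ is covered, a solution $x^*$ of (3) satisfies

$$
M(x^*,P_0)\le U_B(x^*,Q)\le U_B(x_Q,Q)\le M(x_0,Q)+\lambda+\rho.
$$

So $\mathcal E(x^*,P_0)\le Y_0+\lambda+\rho$. By Chebyshev's inequality, $Y_0\le1/\sqrt{\eta n}$ with probability at least $1-\eta$, and the last claim follows. □

## Appendix E. Proof of Theorem 3

The upper bounds follow from Proposition 1 and the fact that excess risks are at most $2$.

We first recall the standard lower bound for arbitrary methods. Let $\mathcal X=[-1,1]\times\{0\}^{d-1}$, $\Xi=\{\pm1\}$, and $h(x,\xi)=x_1\xi$. Consider the two distributions with means $\pm\delta$, where $\delta=1/(4\sqrt n)$. The two excess risks of any decision are nonnegative and sum to $2\delta$.

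The Kullback–Leibler divergence between the two sample laws is $n\delta\ln\frac{1+\delta}{1-\delta}\le3n\delta^2$. By Pinsker's inequality, their total variation distance is below $1/2$. The two expected excess risks therefore sum to at least $\delta$. For each of the three classes,

$$
R_{\mathsf F}(n,d)\ge\frac1{8\sqrt n}. \tag{18}
$$

This settles $\mathsf{Reg}$.

For $\mathsf{Bayes}$, suppose that $d<m_0$ or $n>d^2$. Then $d/n\le m_0/\sqrt n$, and (18) suffices. Otherwise, Theorem 2 gives $R_{\mathsf{Bayes}}\ge0.9c\min\{1,d/n\}$. Averaging this bound with (18) gives the stated rate.

For $\mathsf{DRO}$, suppose that $\min\{n,d\}<m_0$. Then $\min\{1,\sqrt{d/n}\}\le\sqrt{m_0/n}$, and (18) suffices. Otherwise, Corollary 1 and $\eta\le1/4$ give $R_{\mathsf{DRO}}\ge0.4c\min\{1,\sqrt{d/n}\}$. □
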